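# The Shark Fin Revisited – A Short Proof of the Limit Theorem for the Filtered Derivative under Change Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtered derivative $G$ of a point process compares the event counts in two adjacent windows and is scaled by a locally estimated standard deviation. For piecewise renewal processes, Messer and Schneider obtained the approximation

$$G\sim\Delta\cdot(\Lambda+L),$$

with the shark fin function $\Lambda$, the distortion $\Delta$ and a Gaussian process $L$. We give a short proof of the underlying limit theorem from the ordinary strong law of large numbers and Donsker's theorem. The main step, the uniform convergence of the scaling estimator, is reduced to one inequality for power sums of life times. It needs no discretization and no case distinction, uses only second moments, and allows any finite set of change points. We also show that the centering must contain the estimated distortion, as it does in the original proof. With the deterministic distortion in its place, the statement is false for Poisson processes.

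**Keywords:** renewal processes; change points; filtered derivative; functional limit theorem

## 1 Introduction

Rate changes in a point process can be located by sliding two adjacent windows along the time axis and comparing their event counts. Under the null hypothesis of constant rate, the resulting filtered derivative was studied by Steinebach and Eastwood (1995) and Messer et al. (2014). Its behavior near a change point is the subject of Messer and Schneider (2017), abbreviated MS. Their main result (MS, Proposition 3.3) combines a limit theorem for known scaling (MS, Proposition 2.5) with the uniform almost sure limit of the estimated scaling (MS, Lemma 3.2).

Most of the work in MS concerns the second ingredient. Counts, means and variances are treated in three lemmas. Each starts from a result of Messer et al. (2014) under the null hypothesis, finds the limit for a fixed window according to its position, and obtains uniformity by discretization. The variance also requires a decomposition around several empirical means and a Borel–Cantelli argument.

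Here we obtain uniformity before windows or change points are introduced. At that stage it is automatic, because a locally bounded function of order $o(x)$ is uniformly $o(n)$ on $[0,nT]$. The estimators depend on three power sums, and each of these is a sum of increments of cumulative sums, apart from one term per segment. A single bound on these terms replaces the three lemmas. The same preliminary estimate gives the limit for known scaling. We state the results in sections 2 and 3 and prove the two ingredients in Appendices A.1 and A.2. No result of MS is used.

Two points in the statements of MS require correction. One is a sign in the limit of the variance estimator (section 3.1). The other is the centering, which is written there as $\Delta\Lambda^{(n)}$ but is identified in the proof with a random function. We prove the theorem with this random centering, and we show that the deterministic reading is false (section 3.2).

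The tools are classical, and the overall scheme of Donsker's theorem, continuous mapping and Slutsky's theorem is that of MS. The passage from an ordinary to a functional strong law is familiar from queueing theory (Glynn and Whitt, 1988). The time change in Appendix A.1 is the standard one (Billingsley, 1999, Section 14). Kirch and Klein (2021) describe switching processes through the increments of their components, assuming an invariance principle with a rate. For sequences of random variables, where windows have deterministic sample sizes and no observation overlaps a change point, local raw moments are used by Messer (2019) and by Levajković and Messer (2021). The latter obtain analogues of Lemma 3.1 and Corollary 3.3(b) below under more than two moments. A random centering appears explicitly in Messer (2019, Lemma 6.2).

## 2 The Filtered Derivative and the Shark Fin

### 2.1 Notation and model

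We write $\|\cdot\|$ for the supremum norm, $D[a,b]$ for the càdlàg functions with the Skorokhod metric $d_{SK}$, and $W$ for a standard Brownian motion. Skorokhod convergence to a continuous function is uniform (Billingsley, 1999, Section 12). All our limits have continuous paths, so the continuous mapping theorem applies to every measurable map that is continuous with respect to $\|\cdot\|$.

A point process $\Phi$ has events $0<S_1<S_2<\cdots$, life times $\xi_j=S_j-S_{j-1}$ with $S_0=0$, and counting process $N_x=\#\{j\ge1:S_j\le x\}$. For $\mu,\sigma>0$ we write $\Phi=\Phi(\mu,\sigma^2)$ if

$$\frac1r\sum_{j\le r}\xi_j\to\mu\quad\text{and}\quad\frac1r\sum_{j\le r}\xi_j^2\to\mu^2+\sigma^2\qquad\text{a.s. as }r\to\infty,\tag{1}$$

$$\Big(\frac1{\sqrt n}\sum_{j\le ny}(\xi_j-\mu)\Big)_y\xrightarrow{d}\sigma W\qquad\text{in }D[0,b]\text{ for all }b>0,\text{ as }n\to\infty.\tag{2}$$

MS assume i.i.d. life times with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. In that case (1) is the strong law of large numbers and (2) is Donsker's theorem. The renewal processes with varying variance mentioned in MS are covered as well. For them, (1) follows from their definition and Kolmogorov's strong law, and (2) is Proposition A.8 of Messer et al. (2014).

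**Construction 2.1.** Let $0=c_0<c_1<\dots<c_q=T$, and call $J_i:=(c_{i-1},c_i]$ the $i$-th segment. Given independent processes $\Phi_i(\mu_i,\sigma_i^2)$, $i=1,\dots,q$, set

$$\Phi^{(n)}:=\bigcup_{i=1}^q\Phi_i|_{nJ_i},\qquad n=1,2,\dots$$

The model of MS is the case $q=2$ with change point $c=c_1$. The case $q=1$ has no change point.

Fix $h\in(0,T/2]$ and let $\tau_h:=[h,T-h]$. A *window* is an interval $I=(a,a+h]\subset(0,T]$. To each $t\in\tau_h$ belong the windows $I_{le}=(t-h,t]$ and $I_{ri}=(t,t+h]$. Let $R_t^{(n)}$ be the number of events of $\Phi^{(n)}$ in $nI_{ri}$ minus the number in $nI_{le}$.

### 2.2 The limit for known scaling

Let $\lambda$ and $v$ be the step functions that equal $\lambda_i:=1/\mu_i$ and $v_i:=\sigma_i^2/\mu_i^3$ on $J_i$, and let $g_t:=\mathbf 1_{I_{ri}}-\mathbf 1_{I_{le}}$.

**Definition 2.2.** For $t\in\tau_h$ set

$$m_t^{(n)}:=n\int g_t\,\lambda\,du,\qquad s_t^{(n)}:=\Big(n\int g_t^2\,v\,du\Big)^{1/2}.$$

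The shark fin function, the rescaled filtered derivative and the limit process are

$$\Lambda_t^{(n)}:=\frac{m_t^{(n)}}{s_t^{(n)}},\qquad\Gamma_t^{(n)}:=\frac{R_t^{(n)}-m_t^{(n)}}{s_t^{(n)}},\qquad L_t:=\frac1{s_t^{(1)}}\int g_t\sqrt v\,dW.$$

The last integral is a finite sum of Brownian increments, so $L$ has continuous paths and standard normal marginals. For $q=2$ these are the objects of MS, equations (5)–(9). Indeed, for $|t-c|\le h$ we get

$$m_t^{(n)}=n(\lambda_2-\lambda_1)(h-|t-c|),\qquad(s_t^{(n)})^2=n\big((t+h-c)v_2+(c-t+h)v_1\big),$$

and splitting the stochastic integral at $t$ and $c$ gives their three expressions for $L_t$.

**Proposition 2.3.** *Under Construction 2.1, $\Gamma^{(n)}\xrightarrow{d}L$ in $(D[h,T-h],d_{SK})$ as $n\to\infty$.*

See Appendix A.1 for the proof.

## 3 The Distortion – Estimated Scaling

### 3.1 The limit theorem

For a window $I$, consider the life times of $\Phi^{(n)}$ with both end points in $nI$. Let $\hat\mu_I$ be their mean and $\hat\sigma_I^2$ their sample variance, with divisor one less than their number. Set

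$$(\hat s_t^{(n)})^2:=nh\sum_{I\in\{I_{le},I_{ri}\}}\frac{\hat\sigma_I^2}{\hat\mu_I^3},\qquad G_t^{(n)}:=\frac{R_t^{(n)}}{\hat s_t^{(n)}},\qquad\hat\Delta_t^{(n)}:=\frac{s_t^{(n)}}{\hat s_t^{(n)}},$$

where undefined expressions are read as zero. Then we have the exact identity

$$G^{(n)}=\hat\Delta^{(n)}\cdot\big(\Lambda^{(n)}+\Gamma^{(n)}\big).\tag{3}$$

The limits of the estimators will be the mean and variance of a mixture, in which each segment is weighted by its share of the events:

$$w_i:=\frac{\lambda_i|I\cap J_i|}{\int_I\lambda\,du},\qquad\mu_I:=\sum_iw_i\mu_i,\qquad\sigma_I^2:=\sum_iw_i(\mu_i^2+\sigma_i^2)-\mu_I^2.\tag{4}$$

These depend continuously on the position of $I$, and $\mu_I\ge\min_i\mu_i$ and $\sigma_I^2\ge\min_i\sigma_i^2$. The distortion is the positive continuous function

$$\Delta_t:=\frac{s_t^{(1)}}{\tilde s_t},\qquad\text{where}\quad\tilde s_t^{\,2}:=h\sum_{I\in\{I_{le},I_{ri}\}}\frac{\sigma_I^2}{\mu_I^3}.$$

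For $q=2$, the mean $\mu_I$ agrees with equation (19) of MS, and

$$\sigma_I^2=(w_1\sigma_1+w_2\sigma_2)^2+w_1w_2\big[(\sigma_1-\sigma_2)^2+(\mu_1-\mu_2)^2\big].$$

This is their equation (20), except that $(\mu_1+\mu_2)^2$ is printed there. The plus sign is a misprint: the last display of their appendix agrees with (4).

**Lemma 3.1.** *Under Construction 2.1, $\|\hat\Delta^{(n)}-\Delta\|\to0$ almost surely as $n\to\infty$.*

See Appendix A.2 for the proof. The main result follows.

**Proposition 3.2.** *Under Construction 2.1 we have, in $(D[h,T-h],d_{SK})$ as $n\to\infty$,*

$$G^{(n)}-\frac{m^{(n)}}{\hat s^{(n)}}\;=\;G^{(n)}-\hat\Delta^{(n)}\Lambda^{(n)}\;\xrightarrow{d}\;\Delta L.$$

**Proof.** By (3), the left side equals $\Delta\Gamma^{(n)}+(\hat\Delta^{(n)}-\Delta)\Gamma^{(n)}$. Proposition 2.3 gives $\Delta\Gamma^{(n)}\xrightarrow{d}\Delta L$ and $\|\Gamma^{(n)}\|=O_P(1)$. By Lemma 3.1 the second summand is then uniformly $o_P(1)$, and Slutsky's theorem applies. $\square$

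**Corollary 3.3.** *Under Construction 2.1 the following hold as $n\to\infty$.*

*(a) If all $\mu_i$ are equal, then $G^{(n)}\xrightarrow{d}L$, whatever the variances.*

*(b) In general, $\|G^{(n)}/\sqrt n-\Delta\Lambda^{(1)}\|\to0$ almost surely.*

**Proof.** (a) Here $m^{(n)}=0$ and $w_i=|I\cap J_i|/h$. Thus $h\sigma_I^2/\mu_I^3=\int_Iv\,du$, which means $\Delta=1$.

(b) Equation (9) below with $k=0$ gives $\|R^{(n)}/n-m^{(1)}\|\to0$ almost surely. Multiply by $\hat\Delta^{(n)}/s^{(1)}$ and use Lemma 3.1. $\square$

Part (a) contains Proposition 3.1 and Corollary 3.4 of MS.

### 3.2 The role of the centering

The proof of Proposition 3.3 in MS starts by equating the centering $\Delta\Lambda^{(n)}$ with $m^{(n)}/\hat s^{(n)}$. Read in this way, their statement is Proposition 3.2 for $q=2$. If the centering is instead formed with the deterministic function $\Delta$, the additional term $(\hat\Delta^{(n)}-\Delta)\Lambda^{(n)}$ appears. Since $\Lambda^{(n)}=\sqrt n\,\Lambda^{(1)}$, Lemma 3.1 does not control this term, and it can change the limit.

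**Proposition 3.4.** *Let $q=2$ and $c\in\tau_h$, and let $\Phi_1,\Phi_2$ be Poisson processes with rates $\lambda_1\ne\lambda_2$. With $\rho:=(\lambda_2-\lambda_1)/(\lambda_1+\lambda_2)$ we have*

$$G_c^{(n)}-\Delta_c\Lambda_c^{(n)}\xrightarrow{d}N(0,1+\rho^2/4),\qquad\text{whereas}\quad\Delta_cL_c\sim N(0,1).$$

Weak convergence to the continuous process $\Delta L$ would imply convergence of the marginal at $c$. The version with deterministic centering is therefore false in general. The calculation is given in Appendix A.3 and is not needed for any other result.

## 4 Summary

The approximation $G\sim\Delta\cdot(\Lambda+L)$ consists of the identity (3) and the two limits $\Gamma^{(n)}\xrightarrow{d}L$ and $\hat\Delta^{(n)}\to\Delta$. Both limits follow from statements about a single process observed from time zero, by taking increments over the sets $I\cap J_i$. The position of a window relative to the change points never enters, so no minimal distance between change points is needed. The deterministic function $\Delta\Lambda^{(n)}$ describes $G^{(n)}$ to first order, while $\Delta L$ describes the fluctuation around the estimated version $\hat\Delta^{(n)}\Lambda^{(n)}$.

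## A Appendix

The increment of a function $f$ over $B=(a,b]$ is written $f[B]:=f(b)-f(a)$, with $f[\emptyset]:=0$. For a single process $\Phi(\mu,\sigma^2)$ and $k=0,1,2$ let

$$A_k(x):=\sum_{j\le N_x}\xi_j^k,\qquad(a_0,a_1,a_2):=\frac1\mu\,(1,\ \mu,\ \mu^2+\sigma^2).$$

In particular $A_0(x)=N_x$. An additional index $i$ refers to $\Phi_i$.

**Lemma A.1.** *Almost surely as $n\to\infty$,*

$$\sup_{0\le x\le nT}|A_k(x)-a_kx|=o(n)\quad(k=0,1,2),\qquad\sup_{0\le x\le nT}\xi_{N_x+1}=o(\sqrt n).\tag{5}$$

**Proof.** By (1), $N_x$ is finite and tends to infinity with $x$. Dividing $S_{N_x}\le x<S_{N_x+1}$ by $N_x$ gives $N_x/x\to1/\mu$. Taking $r=N_x$ in (1) now yields $A_k(x)/x\to a_k$. The choice $r=N_x+1$ yields the same limits, so by subtraction $\xi_{N_x+1}^2/x\to0$.

Thus each of the functions $f(x)=A_k(x)-a_kx$ and $f(x)=\xi_{N_x+1}^2$ is $o(x)$ and is bounded on bounded sets. For every $\varepsilon>0$ there is then a finite random $C_\varepsilon$ with $|f(x)|\le\varepsilon x+C_\varepsilon$ for all $x\ge0$. Hence $\sup_{x\le nT}|f(x)|=o(n)$. $\square$

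### A.1 Proof of Proposition 2.3

*Outline:* We recall why a centered counting process converges to Brownian motion, and then take increments.

For a single process $\Phi(\mu,\sigma^2)$ let $X^{(n)}(y):=n^{-1/2}\sum_{j\le ny}(1-\xi_j/\mu)$. By (2) and symmetry, $X^{(n)}\xrightarrow{d}(\sigma/\mu)W$. For $u\in[0,T]$,

$$Z^{(n)}(u):=\frac{N_{nu}-nu/\mu}{\sqrt n}=X^{(n)}\Big(\frac{N_{nu}}n\Big)-\frac{nu-S_{N_{nu}}}{\mu\sqrt n}.\tag{6}$$

Since $0\le nu-S_{N_{nu}}<\xi_{N_{nu}+1}$, the last term vanishes uniformly by (5). Also by (5), $N_{nu}/n\to u/\mu$ uniformly. So for each $\delta\in(0,1)$, the error in replacing $N_{nu}/n$ by $u/\mu$ in (6) is eventually at most the $\delta$-modulus of continuity of $X^{(n)}$ on $[0,T/\mu+1]$. This modulus converges in distribution to that of $(\sigma/\mu)W$, which vanishes as $\delta\downarrow0$. Hence $\|Z^{(n)}-X^{(n)}(\cdot/\mu)\|=o_P(1)$, and Brownian scaling gives $Z^{(n)}\xrightarrow{d}\sqrt{\sigma^2/\mu^3}\,W$ in $D[0,T]$.

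By independence, $(Z_i^{(n)})_{i\le q}\xrightarrow{d}(\sqrt{v_i}\,W_i)_{i\le q}$ with independent standard Brownian motions $W_i$. Counting the events segment by segment gives

$$\Gamma_t^{(n)}=\frac1{s_t^{(1)}}\sum_{i=1}^q\Big(Z_i^{(n)}[I_{ri}\cap J_i]-Z_i^{(n)}[I_{le}\cap J_i]\Big).\tag{7}$$

As $s^{(1)}$ is continuous and positive, the right side is a fixed linear map of $(Z_i^{(n)})_{i\le q}$ that is bounded in the supremum norm. So $\Gamma^{(n)}$ converges in distribution to (7) with $\sqrt{v_i}\,W_i$ in place of $Z_i^{(n)}$. This is the process $L$ formed from the standard Brownian motion $W_u:=\sum_iW_i\big[(0,u]\cap J_i\big]$. $\square$

### A.2 Proof of Lemma 3.1

*Outline:* We compare the power sums in a window with increments of the functions $A_{i,k}$.

For a window $I$ and $k=0,1,2$, let $P_k(I)$ be the sum of the $k$-th powers of the life times of $\Phi^{(n)}$ with both end points in $nI$. Let $M_n:=\max_i\sup_{x\le nT}\xi_{i,N_{i,x}+1}$. We claim that

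$$\Big|P_k(I)-\sum_{i=1}^qA_{i,k}\big[n(I\cap J_i)\big]\Big|\le q\,(qM_n)^k.\tag{8}$$

First, every life time of $\Phi^{(n)}$ is at most $qM_n$. Indeed, its interior meets each $nJ_i$ in an interval without events of $\Phi_i$, and such an interval has length at most $M_n$.

Now assign each life time to its right end point. Both sums in (8) then run over the events of $\Phi^{(n)}$ in $nI$, the first of which contributes zero to $P_k(I)$. An event that is not the first in its piece $n(I\cap J_i)$ has the same predecessor in $\Phi^{(n)}$ and in $\Phi_i$, and this predecessor lies in $nI$. Such an event contributes equally to both sums. At most $q$ events remain, and their contributions to either sum lie in $[0,(qM_n)^k]$. This proves (8).

By (5), the right side of (8) is $o(n)$, and each increment on the left equals $na_{i,k}|I\cap J_i|+o(n)$ uniformly in $I$. Therefore, almost surely,

$$\sup_I\Big|\frac{P_k(I)}n-p_k(I)\Big|\to0,\qquad\text{where}\quad p_k(I):=\sum_ia_{i,k}|I\cap J_i|.\tag{9}$$

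The $p_k$ are bounded and $p_0\ge h\min_i\lambda_i>0$. So for large $n$ the estimators are defined in all windows, and by (9) and (4), uniformly in $I$,

$$\hat\mu_I=\frac{P_1}{P_0}\to\frac{p_1}{p_0}=\mu_I,\qquad\hat\sigma_I^2=\frac{P_0}{P_0-1}\Big(\frac{P_2}{P_0}-\hat\mu_I^2\Big)\to\frac{p_2}{p_0}-\mu_I^2=\sigma_I^2.$$

Both limits are bounded and bounded away from zero. Hence $\hat s^{(n)}/\sqrt n\to\tilde s$ and $\hat\Delta^{(n)}\to\Delta$, uniformly and almost surely. $\square$

### A.3 Proof of Proposition 3.4

*Outline:* We expand the counts and the estimators at $t=c$ to first order.

At $t=c$ each window lies in a single segment, so $\Delta_c=1$ and the two windows are independent. Consider one of them and drop its index. Let $\lambda$ be its rate, $K$ its number of events and $\nu:=nh\lambda$. By stationarity of the Poisson process we may take the enlarged window to be $(0,nh]$.

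The variables $y_j:=\lambda\xi_j-1$ have first four moments $0,1,2,9$. Hence the vectors $(-y_j,\ y_j^2-2y_j-1)$ are i.i.d. and centered, with covariance matrix $\operatorname{diag}(1,4)$.

Anscombe's theorem (Anscombe, 1952; Rényi, 1957) states that $\nu^{-1/2}\sum_{j\le K}\eta_j\xrightarrow{d}N(0,\operatorname{Var}\eta_1)$ for centered, square-integrable i.i.d. $\eta_j$ whenever $K/\nu\to1$ in probability as $\nu\to\infty$. Applied to linear combinations of the coordinates, it gives

$$(U,V):=\frac1{\sqrt\nu}\sum_{j=2}^K\big(-y_j,\ y_j^2-2y_j-1\big)\xrightarrow{d}N\big(0,\operatorname{diag}(1,4)\big).$$

By (5), $\sum_{j=2}^K(1+y_j)=\lambda(S_K-S_1)=\nu+o_P(\sqrt\nu)$. Thus, up to errors $o_P(\nu^{-1/2})$,

$$\frac K\nu=1+\frac U{\sqrt\nu},\qquad\lambda\hat\mu=1-\frac U{\sqrt\nu},\qquad\lambda^2\hat\sigma^2=1+\frac{V-2U}{\sqrt\nu}.$$

It follows that $nh\,\hat\sigma^2/\hat\mu^3=\nu+\sqrt\nu\,(U+V)+o_P(\sqrt\nu)$.

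Restore the indices and put $\theta_i:=\sqrt{\lambda_i/(\lambda_1+\lambda_2)}$. Since $(s_c^{(n)})^2=\nu_1+\nu_2$ and $\Lambda_c^{(n)}=\rho\,s_c^{(n)}$, expanding $x\mapsto x^{-1/2}$ at $1$ gives

$$G_c^{(n)}-\Lambda_c^{(n)}=\hat\Delta_c^{(n)}\Gamma_c^{(n)}+(\hat\Delta_c^{(n)}-1)\Lambda_c^{(n)}=\theta_2U_2-\theta_1U_1-\frac\rho2\sum_{i=1}^2\theta_i(U_i+V_i)+o_P(1).$$

As $\theta_1^2+\theta_2^2=1$ and $\theta_2^2-\theta_1^2=\rho$, the limit is centered normal with variance $1-\rho^2+5\rho^2/4=1+\rho^2/4$. $\square$
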